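# Hurdle's scheduling problem by counting seats: A short proof of the single-queue solution for busy lines and two converses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hurdle's scheduling problem asks for the dispatching rate and fleet size that minimize the fleet, operation, and waiting costs of a shuttle line. Fan (2020) derived a closed-form solution with a single queue by calculus of variations. This paper replaces that derivation with a count: in $n$ round-trip times, a fleet of $M$ seats can dispatch at most $nM$ seats. The count bounds the cost of every feasible schedule from below, and the bound can be minimized pointwise. It follows that Fan's schedule, when it is feasible and produces the prescribed queue, is the unique global optimum on a *busy* line. Here busy means that the arrival rate is at least $c/(2\lambda)$ throughout the peak period, where $c$ is the bus size and $\lambda$ is the cost of a seat trip. Fan's statement has no such restriction, and an explicit example shows that it is false in general. For single-peaked demand and a schedule with spare fleet outside its queue, the restriction is necessary as well as sufficient. At every demand level, we also obtain the correct form, up to two constants, of any optimum with a single queue and spare fleet outside it.

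**Keywords**: dispatching; fleet size; fluid queue; continuum approximation; peak-load pricing

## 1. Introduction

A seat bought for the rush hour is paid for all day. An operator may therefore prefer a smaller fleet and let patrons queue for a while. This choice is tied to the timetable, because a bus dispatched now is unavailable until it returns. We study the simplest model of this trade-off, and begin with the work on which it rests.

### 1.1. Literature review

Newell (1971) showed that, when vehicles have room for everyone, the dispatching rate should vary approximately as the square root of the arrival rate. Salzborn (1972) added vehicle circulation, minimizing first the fleet and then the waiting time. Hurdle (1973a, b) allowed queues and combined the costs in one objective. He described the optimal rates in terms of shifted arrival rates and square roots of their averages, and he bounded the optimal fleet size. Related shuttle models were treated by Daudet and Meunier (2017), with discrete departures, and by Chen et al. (2020), with modular vehicles.

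The closest work is Fan (2020). Its main result, in Sections 3.1 and 3.2 there, is a closed-form peak-period dispatching rate together with equations for the optimal fleet size. The derivation folds each cost integral back into one round trip and applies the Euler–Lagrange equation to two integrands. A separate differentiation gives the fleet size. We know of no later proof.

Our ingredients are classical. Vacant seats were used as a variable by Hurdle and by Fan. The window count in Lemma 2 and the construction in Lemma 3 are instances of the greedy shaper of network calculus (Le Boudec and Thiran, 2001). Charging the cost of capacity to the times that use it is the idea of peak-load pricing (Boiteux, 1960). Hurdle's results are quoted from his abstracts and from Fan's account. His analysis may anticipate the corrected rates below, and we claim no priority over it.

### 1.2. The importance and limitation of Fan's solution

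Fan's solution reduces the joint problem to one scalar equation for the time at which the queue forms. Its derivation has two limitations.

i. It uses first-order conditions within a prescribed family of schedules, so it does not establish global optimality.

ii. Its Euler–Lagrange equations omit the delay that an early vacant seat imposes on later patrons. The resulting formula is correct on busy lines but false in general (Section 3.3). The unrestricted statement therefore cannot be proved.

### 1.3. Contributions of this paper

i. Two elementary identities and a one-variable minimization give the dispatching rate and the fleet size together (Theorem 1). On a busy line, Fan's schedule is the unique global optimum whenever it is feasible and has the prescribed queue (Corollary 1). The queue may last any number of round trips. No variational calculus is used.

ii. For an optimum with one queue and spare fleet outside it, we derive the corrected formulas at every demand level, up to two constants (Theorem 2). Both constants vanish when demand exceeds $c/(2\lambda)$ at the two ends of the queue.

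iii. For schedules of that kind and single-peaked demand, Fan's solution is optimal only on a busy line (Corollary 2). In this setting, the short proof covers every case in which his result is true.

Section 2 restates the problem. Section 3 contains the whole of the short proof, and Section 4 gives the two converses. Section 5 concludes.

## 2. Restatement of the problem and of Fan's solution

Patrons arrive at a rate $f(t)$ that is continuous on $[0,E]$ and positive on $(0,E)$. A schedule consists of an integrable dispatching rate $g(t)$, in seats per unit time, and a fleet of $M$ seats. The round-trip time $T$, the bus size $c$, the fleet cost per seat $\gamma$, and the cost per seat trip $\lambda$ are positive constants. Rates and queues are zero for $t<0$, and relations between rates are understood almost everywhere.

The queue length is $Q(t)=\max_{0\le s\le t}\int_s^t(f-g)$. Equivalently, $Q$ is the nonnegative absolutely continuous function with $Q(0)=0$ such that $Q'=f-g$ where $Q>0$, while $Q'=0$ and $g\ge f$ where $Q=0$. The problem is

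$$\text{minimize}_{g,M}\quad \mathcal J=\gamma M+\int_0^E[\lambda g(t)+w(t)]\,dt \tag{1a}$$

subject to:

$$\int_{t-T}^t g(s)\,ds\le M,\qquad t\in[0,E], \tag{1b}$$

$$w(t)=\begin{cases}\dfrac{cf(t)}{2g(t)},&Q(t)=0,\\[2mm] \dfrac c2+Q(t),&Q(t)>0,\end{cases} \tag{1c}$$

$$g\ge0,\qquad Q(E)=0. \tag{1d}$$

The condition $Q(E)=0$ says that everyone is carried. It is implicit in Fan (2020), where the queue dissipates and none is allowed afterwards.

For $z>0$, write

$$R(t,z)=\max\left\{f(t),\sqrt{\frac{cf(t)}{2z}}\right\}. \tag{2}$$

For $0<t<E$, this is the unique minimizer of the strictly convex function $zx+cf(t)/(2x)$ over $x\ge f(t)$.

Consider a queueing interval $(t_q,t_d)$ with $T<t_q<t_d<E$. Put

$$t_0=t_q-T,\qquad \mathcal T_q=t_d-t_q,\qquad I=\lfloor \mathcal T_q/T\rfloor,\qquad \rho=\mathcal T_q-IT.$$

The *peak period* is $[t_0,t_d]$, and the line is *busy* if $\lambda f\ge c/2$ throughout it. Fan's solution, given by his equations (2b) and (12)–(14), is

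$$g(t)=R(t,\lambda),\qquad t\notin[t_0,t_d], \tag{3a}$$

$$g(t)=\begin{cases}R(t,\gamma+(I+2)\lambda),&t_0\le t\le t_0+\rho,\\ R(t,\gamma+(I+1)\lambda),&t_0+\rho<t<t_q,\end{cases} \tag{3b}$$

$$g(t)=g(t-T)\ \text{ on }(t_q,t_d),\qquad M=\int_{t_0}^{t_q}g, \tag{3c}$$

$$\gamma=N,\qquad\text{where }N\equiv\frac{I(I+1)}2T+(I+1)\rho. \tag{3d}$$

The time $t_q$ is chosen so that the queue clears at $t_d$.

These formulas presuppose one queue and a fleet constraint that is inactive elsewhere. Accordingly, we call a feasible schedule *regular* if $Q>0$ exactly on one such interval $(t_q,t_d)$ and (1b) is strict outside $[t_q,t_d]$. Optimality always refers to all feasible schedules, regular or not.

## 3. Mathematical solutions

### 3.1. The optimal dispatching rate

Take any feasible schedule. Let $h$ be the arrival rate plus the rate at which vacant seats depart. That is, $h=g$ where $Q=0$, and $h=f$ where $Q>0$. Then

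$$h\ge f,\qquad Q'=h-g. \tag{4}$$

**Lemma 1.** The cost of a feasible schedule is

$$\mathcal J=\gamma M+\int_0^E\left[\lambda h+\frac{cf}{2h}+Q\right]dt. \tag{5}$$

**Proof.** Both cases of (1c) read $w=cf/(2h)+Q$. Also $\int_0^E g=\int_0^E h$, by (4) and $Q(0)=Q(E)=0$. ∎

**Lemma 2.** For every $t\in[0,E]$ and every integer $n\ge0$,

$$Q(t)\ \ge\ u_n(t)\equiv\int_{t-nT}^t h(s)\,ds-nM. \tag{6}$$

Equality holds if and only if $Q(t-nT)=0$ and (1b) is tight at $t-iT$ for $0\le i<n$.

**Proof.** By (4),

$$Q(t)-u_n(t)=Q(t-nT)+\sum_{i=0}^{n-1}\left[M-\int_{t-(i+1)T}^{t-iT}g\right],$$

and every term on the right is nonnegative. ∎

Now fix an interval $(t_q,t_d)$ as in Section 2. It need not be related to the schedule. We use (6) with

$$n(t)=\left\lceil\frac{t-t_q}{T}\right\rceil\ \text{ on }(t_q,t_d),\qquad n(t)=0\ \text{ elsewhere}.$$

This function takes each of the values $1,\dots,I$ for a time $T$, and the value $I+1$ for a time $\rho$. Hence $\int_0^E n(t)\,dt=N$.

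Let $p(s)$ be the measure of the set of times $t$ with $t-n(t)T<s<t$. Then

$$p(s)=\begin{cases}I(s-t_0)+\min\{s-t_0,\rho\},&t_0\le s\le t_q,\\ t_d-s,&t_q\le s\le t_d,\\ 0,&\text{otherwise}.\end{cases} \tag{7}$$

In the first case, each of the $I$ full cycles of $(t_q,t_d)$ contributes $s-t_0$, and the final partial cycle contributes $\min\{s-t_0,\rho\}$. In the second case, the set is $(s,t_d)$.

Integrating (6) and exchanging the order of integration gives $\int Q\ge\int ph-NM$. Inserting this in (5), every feasible schedule satisfies

$$\mathcal J\ \ge\ L(h,M)\equiv(\gamma-N)M+\int_0^E\left[(\lambda+p)h+\frac{cf}{2h}\right]dt. \tag{8}$$

Under (3d), the fleet size drops out. By (2), the remaining integral has the unique minimizer

$$h^*(t)=R(t,\lambda+p(t)). \tag{9}$$

**Theorem 1.** Let $(t_q,t_d)$ satisfy (3d). Define $(g^*,M^*)$ by $g^*=h^*$ outside $(t_q,t_d)$ and by (3c). Suppose that this schedule is feasible, that its queue is positive exactly on $(t_q,t_d)$, and that

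$$(\lambda+t_d-t)f(t)\ge c/2,\qquad t_q<t<t_d. \tag{10}$$

Then $(g^*,M^*)$ is the unique optimal solution of (1).

**Proof.** By (8) and (9), every feasible schedule costs at least $L(h^*,M^*)$.

The schedule $(g^*,M^*)$ has $h=h^*$. Outside the queue this holds by definition, and inside it both functions equal $f$, by (10). By (3c), constraint (1b) is tight throughout $[t_q,t_d]$. Moreover, there is no queue at time $t-n(t)T$. Thus (6) is an equality for $n=n(t)$, and the lower bound is attained.

Any optimum must therefore have $h=h^*$ and $Q(t)=u_{n(t)}(t)$ almost everywhere. Continuity of $Q$ at $t_q$ gives $0=\int_{t_0}^{t_q}h^*-M$, so $M=M^*$. This determines $Q$, and then $g=h-Q'=g^*$. ∎

The proof covers the peak and off-peak periods at once, since (9) reduces to (3a) where $p=0$.

### 3.2. The optimal fleet size

As $\mathcal T_q$ grows, $N$ increases continuously and strictly from $0$ to $\infty$. So (3d) determines $\mathcal T_q$, and gives $\mathcal T_q=\gamma$ when $\gamma\le T$. Its meaning can be read from (6): one more seat shortens the queue at time $t$ by $n(t)$, and the total saving $N$ must equal the cost of the seat.

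By (3c), the requirement that the queue clear at $t_d$ is

$$\int_{t_q}^{t_d}f=IM^*+\int_{t_0}^{t_0+\rho}h^*,\qquad\text{where }M^*=\int_{t_0}^{t_q}h^*. \tag{11}$$

This is one equation in $t_q$. On a busy line $h^*=f$ during the peak period, and adding $M^*$ to both sides gives Fan's equation (17).

**Corollary 1 (Fan's solution on a busy line).** Suppose that the schedule (3) is feasible, that its queue is positive exactly on $(t_q,t_d)$, and that $\lambda f\ge c/2$ on $[t_0,t_d]$. Then it is the unique optimal solution of (1).

**Proof.** On $[t_0,t_d]$ we have $R(t,z)=f(t)$ for every $z\ge\lambda$. Thus (3) is the schedule of Theorem 1, and (10) holds. ∎

On other lines, (9) can differ from (3b), and the reason can be located. The two integrands in Fan's equation (10) contain the terms $-(I+1)K(t)$ and $-IK(t)$, where $K$ is the cumulative number of vacant seats. His equations (11a, b) set their derivatives with respect to $K$ to zero. The lost coefficients, $I+1$ and $I$, are the two slopes of $p$ on $[t_0,t_q]$.

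### 3.3. Numerical examples

**A busy line.** Fan's baseline has $E=180$, $T=60$, $c=25$, $\lambda=5$, and $\gamma=30$. The arrival rate is 1000 times the normal density with mean 60 and standard deviation 30, truncated to $[0,E]$.

Take $(t_q,t_d)=(75,105)$, so that (3d) holds. The line is busy, since $f(15)=f(105)\approx4.42>2.5$. On $(75,105)$, the difference $f(t)-g(t)=f(t)-f(t-60)$ is positive before $t=90$ and odd about that point. Hence the queue is as prescribed. The left side of (1b) has derivative $g(t)-g(t-60)$, which is positive before 75 and negative after 105, so the schedule is feasible.

By Corollary 1 it is globally optimal, with $M^*=\int_{15}^{75}f\approx639.2$. Fan reports 640 seats.

**A counterexample to (3b).** Let

$$f(t)=\min\{9t,\ 121-2t\},\qquad E=60,\quad T=30,\quad c=72,\quad \lambda=1,\quad\gamma=9.$$

Take $(t_q,t_d)=(31,40)$. Then $t_0=1$, $I=0$, and (3d) holds. Table 1 gives the schedule of Theorem 1, for which $M^*=2124.5$.

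**Table 1. The optimal schedule in the counterexample.**

| Interval | $\lambda+p(t)$ | $g^*(t)$ |
|---|---|---|
| $(0,1)$ | $1$ | $18\sqrt t$ |
| $(1,10)$ | $t$ | $\max\{18,\,9t\}$ |
| $(10,31)$ | $10$ | $f(t)$ |
| $(31,40)$ | $41-t$ | $\max\{18,\,9(t-30)\}$ |
| $(40,60)$ | $1$ | $\max\{f(t),\,6\sqrt{f(t)}\}$ |

The hypotheses of Theorem 1 are checked as follows.

i. On $(31,40)$, the difference $f-g^*$ is strictly decreasing, and $f$ and $g^*$ both have integral 450. Elsewhere $g^*\ge f$. So the queue is positive exactly on $(31,40)$.

ii. The derivative $g^*(t)-g^*(t-30)$ of the left side of (1b) is positive on $(0,31)$ and zero on $(31,40)$. It is negative on $(40,60)$, where $g^*(t)\le41$ and $g^*(t-30)\ge61$. So the schedule is feasible and regular.

iii. During the queue $f\ge41>c/2$, so (10) holds.

The unique optimum therefore dispatches at rate 18 on $(1,2)$. There, formula (3b) gives $R(t,11)=9t<18$. Hence Fan's equation (12) is false in general, even for continuous single-peaked demand and a regular optimum.

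## 4. Two converses

This section starts from an optimum and derives the formulas that it must satisfy. Nothing in Section 3 depends on it.

### 4.1. Regular optima at any demand level

For an integrable $\tilde h\ge f$ and a number $\tilde M$, define $\tilde u_n$ as in (6). When $\tilde M>0$, put $\tilde q=\max_{n\ge0}\tilde u_n$; only the indices $n\le\lceil E/T\rceil$ matter. Call the pair *admissible* if $\tilde M>0$, $\tilde q(E)=0$, and $\tilde h=f$ wherever $\tilde q>0$.

**Lemma 3.** Every admissible pair comes from a feasible schedule with $h=\tilde h$, $M=\tilde M$, and $Q=\tilde q$.

**Proof.** The function

$$G(t)=\int_0^t\tilde h-\tilde q(t)=\min_{n\ge0}\left\{\int_0^{t-nT}\tilde h+n\tilde M\right\}$$

is nondecreasing and absolutely continuous, vanishes for $t\le0$, and satisfies $G(t)\le G(t-T)+\tilde M$. So $g=G'$ is nonnegative and obeys (1b). Where $\tilde q>0$ we have $\tilde q'=f-g$, and where $\tilde q=0$ we have $g=\tilde h\ge f$. Thus $Q=\tilde q$ and $h=\tilde h$. ∎

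**Theorem 2.** Let $(g,M)$ be optimal and regular, with queue on $(t_q,t_d)$, and let $\nu=\lceil\mathcal T_q/T\rceil$. Then (3c) holds, and there are constants $\alpha,\beta\ge0$ such that

$$\gamma=N+\alpha+\nu\beta, \tag{12a}$$

$$g(t)=R\Big(t,\ \lambda+p(t)+\alpha\mathbf 1_{(t_0,t_q)}(t)+\beta\mathbf 1_{(t_d-\nu T,\,t_d)}(t)\Big),\qquad t\notin(t_q,t_d). \tag{12b}$$

Moreover:

i. If $\lambda f>c/2$ at both $t_q$ and $t_d$, then $\gamma=N$ and $\alpha=\beta=0$.

ii. If $\lambda f(t_d)<c/2$, then $\gamma>N$.

**Proof.** *Step 1: the equality cases.* Lemma 2 gives $\max_n u_n\le Q$, so $(h,M)$ is admissible. By Lemmas 1 and 3, optimality forces $Q=\max_nu_n$. During the queue the maximum is attained at some $n\ge1$. Hence (1b) is tight there, which gives (3c).

By regularity, (1b) is tight exactly on $[t_q,t_d]$. The equality condition of Lemma 2 now yields two facts.

(a) For all but finitely many $t$, the only maximizing index is $n(t)$. In particular, $\mathcal J=L(h,M)$.

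(b) For $t\notin(t_q,t_d)$ and $n\ge1$, we have $u_n(t)\le0$. Equality occurs only for $u_1(t_q)$, for $u_\nu(t_d)$, and, if $\mathcal T_q=\nu T$, for their sum $u_{\nu+1}(t_d)$.

*Step 2: small changes.* Let $(h_\varepsilon,M_\varepsilon)$ be admissible, with $\int|h_\varepsilon-h|+|M_\varepsilon-M|=O(\varepsilon)$ as $\varepsilon\downarrow0$. The schedule given by Lemma 3 costs

$$L(h_\varepsilon,M_\varepsilon)+\int_0^E\Big[\max_n u_n^\varepsilon(t)-u^\varepsilon_{n(t)}(t)\Big]dt.$$

By (a), the integrand is uniformly $O(\varepsilon)$, and for almost every $t$ it vanishes once $\varepsilon$ is small. Dominated convergence and optimality give

$$L(h_\varepsilon,M_\varepsilon)\ge L(h,M)-o(\varepsilon). \tag{13}$$

*Step 3: the two constants.* Let $C$ be the convex set of pairs $(\tilde h,\tilde M)$ with $\tilde h\ge f$ integrable, $\tilde h=f$ on $(t_q,t_d)$, and $\tilde M\in\mathbb R$. Take such a pair with $\tilde u_1(t_q)<0$ and $\tilde u_\nu(t_d)<0$, and set

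$$(h_\varepsilon,M_\varepsilon)=(1-\varepsilon)(h,M)+\varepsilon(\tilde h,\tilde M).$$

Let $n\ge1$. On the compact set $[0,E]\setminus(t_q,t_d)$, fact (b) shows that $u_n\le0$, and that $\tilde u_n<0$ wherever $u_n=0$. By continuity, $(1-\varepsilon)u_n+\varepsilon\tilde u_n\le0$ on this set for small $\varepsilon$. So $(h_\varepsilon,M_\varepsilon)$ is admissible, and (13) with the convexity of $L$ gives $L(\tilde h,\tilde M)\ge L(h,M)$.

Increasing $\tilde M$ slightly and passing to the limit extends this to weak inequalities. Thus $(h,M)$ minimizes $L$ on $C$ subject to $\tilde u_1(t_q)\le0$ and $\tilde u_\nu(t_d)\le0$.

We now use the Lagrange multiplier theorem (Luenberger, 1969, Section 8.3). Suppose a point minimizes a real convex function on a convex set, subject to finitely many convex constraints $A_i\le0$ that some point of the set satisfies strictly. Then it also minimizes, on the whole set, that function plus some nonnegative combination of the $A_i$.

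Here $(h,M+1)$ satisfies both constraints strictly. So $(h,M)$ minimizes $L+\alpha\tilde u_1(t_q)+\beta\tilde u_\nu(t_d)$ on $C$ for some $\alpha,\beta\ge0$. The coefficient of $\tilde M$ must vanish, which is (12a). Minimizing pointwise in $\tilde h$ gives (12b), since $h=g$ outside the queue.

*Step 4: statement i.* By (12b) and the continuity of $f$, we have $h=f$ on an open neighborhood of $[t_q,t_d]$ contained in $(0,E)$. Outside that neighborhood, the $u_n$ with $n\ge1$ are negative and bounded away from zero. Hence $(h,M-\varepsilon)$ is admissible for small $\varepsilon$, and (13) gives $\gamma\le N$. With (12a), this proves i.

*Step 5: statement ii.* By (12b) and (3c), $g$ is bounded, so $|Q'|\le B$ for some constant $B$. Choose $x>0$ with $\lambda(f(t_d)+x)<c/2$, and set

$$h_\varepsilon=h+x\mathbf 1_{(t_d-\varepsilon,\,t_d)},\qquad M_\varepsilon=M+(B+x)\varepsilon.$$

Every $u_n$ with $n\ge1$ falls by at least $B\varepsilon$, while $Q\le B\varepsilon$ on $(t_d-\varepsilon,t_d)$. So the new pair is admissible. Since $p(t_d)=0$, the change in $L$ is

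$$(\gamma-N)(B+x)\varepsilon+x\varepsilon\left[\lambda-\frac{c}{2(f(t_d)+x)}\right]+o(\varepsilon).$$

The bracket is negative, so (13) forces $\gamma>N$. ∎

In particular, every regular optimum with $\lambda f>c/2$ throughout its peak period satisfies all of (3).

### 4.2. The exact range of Fan's solution for single-peaked demand

Call $f$ *single-peaked* if it is nondecreasing up to some time and nonincreasing afterwards.

**Corollary 2.** Let $f$ be single-peaked, and let the schedule (3) be regular, with queue on $(t_q,t_d)$. Then it is optimal if and only if

$$\min\{f(t_0),f(t_d)\}\ge\frac{c}{2\lambda}. \tag{14}$$

**Proof.** For single-peaked demand, (14) says that the line is busy, so Corollary 1 gives optimality.

Conversely, let the schedule be optimal. Since $\gamma=N$, Theorem 2 gives $\alpha=\beta=0$ and $\lambda f(t_d)\ge c/2$. Compare (12b) with (3b) as $t\downarrow t_0$. Since $p(t_0)=0$, we obtain $R(t_0,\lambda)=R(t_0,z)$ for some $z>\lambda$. By (2) and $f(t_0)>0$, this requires $\lambda f(t_0)\ge c/2$. ∎

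## 5. Conclusions

The single-queue solution of Hurdle's problem on a busy line follows from the count (6). Its integral supplies both the fleet-size equation and the price $p(t)$ that belongs in the square-root rule. A feasible schedule built from these, with the prescribed queue and satisfying (10), is the unique global optimum. For single-peaked demand and regular schedules, (14) is exactly the condition under which Fan's formulas are optimal.

Several matters are left open. We have no closed form for $\alpha$ and $\beta$ when demand at an end of the queue is low, and we do not claim that every demand profile has a regular optimum. Optima with several queues, or with off-peak rates limited by the fleet, are not characterized here. Fan's extensions to multiple origins and modular buses are not examined.
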